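# The Approximation Threshold of Normalised Net Flow in Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering with the Hermitian Laplacian looks for clusters in a directed graph (digraph) with a large net flow between them. Laenen's thesis scores a pair of clusters by its net flow divided by its size. We determine, up to a constant factor, how well this score can be optimised in polynomial time as a function of its optimum.

Normalise the net flow by the volume of the pair, or by its size times the maximum degree, and let $\varepsilon$ be the optimum. The bottom eigenvector yields a pair of score $\Omega(\varepsilon^2)$, and in the worst case no clustering of a fixed number of bottom eigenvectors does better. A randomised algorithm based on semidefinite programming finds a pair of score $\Omega(\varepsilon^{3/2}\sqrt{\log(1/\varepsilon)})$. Our main result is a matching lower bound. For every sufficiently small fixed $\varepsilon$, it is NP-hard to distinguish optimum at least $\varepsilon$ from optimum $O(\varepsilon^{3/2}\sqrt{\log(1/\varepsilon)})$, even in unweighted regular digraphs. The proof uses no unproved conjecture.

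# Chapter 1. Introduction

Graph clustering divides a network into groups of vertices that behave alike. In trade or migration networks, such groups are recognised by the direction of the edges between them: one group exports and another imports. Cucuringu et al. [7] proposed finding them with the eigenvectors of a Hermitian adjacency matrix. Laenen [9] related the bottom eigenvalue of the Hermitian Laplacian to the cyclic flow between three clusters, and scored pairs of clusters by the *normalised trade flow*

$$\mathrm{TF}^{\rm norm}(X,Y)\triangleq\frac{|w(X,Y)-w(Y,X)|}{|X|+|Y|}.$$

When $X$ and $Y$ must cover the graph, the best pair can be found in linear time [9, Section 4.3]. The thesis observes that the Hermitian method nearly attains this optimum on trade data, and suggests that it might also perform well with more clusters. With three or more clusters, the best pair can be any two disjoint sets. This raises two questions. What does the Hermitian method guarantee for such a pair, and how much better can any efficient method be?

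We answer both. Scale the score by the maximum degree, so that its optimum $\varepsilon$ is at most $1/2$, and write

$$\psi(\varepsilon)\triangleq\varepsilon^{3/2}\sqrt{\ln(1/\varepsilon)}.$$

On regular digraphs, the worst-case guarantee of the Hermitian embedding is $\Theta(\varepsilon^2)$ (Theorem 3.1). A randomised polynomial-time algorithm achieves $\Omega(\psi(\varepsilon))$ on every digraph (Theorem 3.2). For every small fixed $\varepsilon$, improving on this by more than an absolute constant is NP-hard (Theorem 4.1). The same bounds hold, on all digraphs, when the net flow is normalised by volume. In particular, $\mathrm{TF}^{\rm norm}$ has no constant-factor approximation algorithm unless P = NP.

Chapter 2 fixes notation and reviews earlier work. Chapter 3 analyses the two algorithms, and Chapter 4 proves the lower bound. The proofs of two elementary lemmas are in the appendix.

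# Chapter 2. Background

Section 2.1 introduces the matrices, Section 2.2 the objective, and Section 2.3 the results and ideas that we build on.

## 2.1 Graphs and Matrices

A digraph $G=(V,E,w)$ has $n$ vertices and positive rational weights. It has no loops, antiparallel edges or isolated vertices. Let $K_{uv}\triangleq w(u,v)-w(v,u)$. The degree of $u$ is $d_u\triangleq\sum_v|K_{uv}|$, the maximum degree is $\Delta$, and $G$ is *regular* if all degrees are equal. The net flow between disjoint sets is $\mathrm{NF}(X,Y)\triangleq\mathbf 1_X^\intercal K\mathbf 1_Y$.

With $D$ the diagonal degree matrix, the normalised Hermitian Laplacian is $\mathcal L\triangleq I-iD^{-1/2}KD^{-1/2}$. It has eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $f_1,\dots,f_n$. Spectral clustering uses the embedding

$$F_k(u)\triangleq d_u^{-1/2}\,(f_1(u),\dots,f_k(u)).$$

We call a pair $(X,Y)$ *$k$-spectral* if both sets are unions of fibres of $F_k$. Every rule that clusters the embedded points, keeping coincident points together, produces only such pairs.

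## 2.2 Objective Functions

Give each vertex a mass $m_u\ge d_u$. Write $m(X)=\sum_{u\in X}m_u$ for a set and $m(x)=\sum_um_u|x_u|$ for a vector. For disjoint $X,Y$, not both empty, define the *score*

$$\phi_m(X,Y)\triangleq\frac{|\mathrm{NF}(X,Y)|}{m(X)+m(Y)},\qquad \phi_m(G)\triangleq\max_{X,Y}\phi_m(X,Y)\le\frac12 .$$

The choice $m_u=\Delta$ gives $\mathrm{TF}^{\rm norm}/\Delta$. The choice $m_u=d_u$ normalises by volume, and in that case we drop the subscript. The two agree on regular digraphs.

Let $D_m$ be the diagonal mass matrix and $\mu_m(G)\triangleq\|D_m^{-1/2}KD_m^{-1/2}\|$. Since $K$ is real and skew-symmetric, $\mu(G)=1-\lambda_1$.

The first lemma lets us work with signed vectors instead of disjoint sets. The second removes weights and masses. Both are proved in Appendix A.

**Lemma 2.1.** *Given $x,y\in\{-1,0,1\}^V$ with $x^\intercal Ky\ne0$, one can find in polynomial time a pair $(X,Y)$ with*

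$$\phi_m(X,Y)\ge\frac{|x^\intercal Ky|}{4\,(m(x)+m(y))}.$$

*Membership of a vertex $u$ in $X$ or $Y$ depends only on $(x_u,y_u)$.*

**Lemma 2.2.** *Fix $\xi\in(0,1)$. Given $G$ with integer weights and masses, one can construct an unweighted regular digraph $G'$ with*

$$|\phi(G')-\phi_m(G)|\le\xi,\qquad|\mu(G')-\mu_m(G)|\le\xi .$$

*The time is polynomial in $n$ and the least common multiple of the masses. If $G$ is a disjoint union, then so is $G'$, and both estimates hold for each part.*

## 2.3 Related Work

**Spectral Clustering of Directed Graphs.** Cucuringu et al. [7] analyse the Hermitian method on a random model. Laenen [9] and Laenen and Sun [10] analyse it under an eigengap assumption. The Cheeger inequalities of Lange et al. [11] and Vadhan and Zhang [18] need neither, but are informative when a subgraph is almost perfectly cyclic. We study arbitrary digraphs whose net flow is a small fraction of the volume. Without the denominator, the largest net flow is within a constant factor of the cut norm of $K$, which Alon and Naor [1] approximate to a constant factor.

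**Ratio Objectives.** The closest work is that of Bhaskara et al. [3]. They maximise a symmetric quadratic form over $\{-1,0,1\}^n$, divided by the size or volume of the support, and call these problems QP-Ratio and Normalized QP-Ratio. For normalised optimum $\varepsilon$ they obtain $e^{-O(1/\varepsilon)}$, following Trevisan [17]. For bipartite QP-Ratio they obtain an $\widetilde O(n^{1/4})$-approximation. Assuming P ≠ NP they exclude an approximation scheme. To exclude every constant factor they assume hardness of random $k$-AND or of a ratio version of Unique Games, and they point out the difficulty of doing so from P ≠ NP.

We use their semidefinite relaxation and their grouping of vectors by length. Our hard digraph is a signed test–variable incidence graph, as in their $k$-AND reduction. Rounding at a high Gaussian threshold is familiar from [6]; here it supplies the sharp logarithmic factor. The eigenvector rounding in Theorem 3.1 is a level-set argument in the style of Bilu and Linial [4].

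**Hardness of Approximation.** The game in Chapter 4 is Chan's direct-sum construction [5] for the Hadamard predicate of Samorodnitsky and Trevisan [16]. Its block-by-block analysis follows [5, 13]. Chan's soundness error is an additive constant, which gives no control over clusters of smaller measure than that constant. We prove an error proportional to the variance of the players' strategies. For this we need Label Cover to be sound under arbitrary vertex weights. That expansion gives such soundness is an idea of Dinur and Steurer [8], and our use of tuples resembles Moshkovitz's fortification [12].

# Chapter 3. Algorithms

Section 3.1 finds the worst-case guarantee of the Hermitian embedding. Section 3.2 gives an algorithm with a better one.

## 3.1 Analysis of Spectral Clustering

An eigenvector can gain from flow between a small set and a much larger one, whereas the score charges for the larger set in full. This costs exactly a square.

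**Theorem 3.1.** *The following statements hold.*

1. *Every digraph satisfies $(1-\lambda_1)^2/16\le\phi(G)\le(1-\lambda_1)/2$. A $1$-spectral pair of score at least $\phi(G)^2/4$ can be found from $f_1$ in polynomial time.*
2. *Let $k\ge1$ and $s\ge2$ be integers, and $\varepsilon=1/(5s)$. There is an unweighted regular digraph with $\phi(G)\ge\varepsilon$ in which every $k$-spectral pair has score at most $50\varepsilon^2$.*

*Proof.* Put $\mu=1-\lambda_1$. The upper bound in statement 1 follows from $|\mathrm{NF}(X,Y)|\le\mu\sqrt{m(X)m(Y)}$.

For the lower bound, write $F_1=y+ix$ with $x,y$ real. Then $\mu=2x^\intercal Ky$ and $\sum_ud_u(x_u^2+y_u^2)=1$. Let $x^{(a)}_u=\operatorname{sign}(x_u)\mathbf 1[|x_u|>a]$, and define $y^{(b)}$ likewise. We have

$$\frac\mu2=\int_0^\infty\!\!\int_0^\infty (x^{(a)})^\intercal Ky^{(b)}\,da\,db,\qquad \int_0^\infty a\,m(x^{(a)})\,da+\int_0^\infty b\,m(y^{(b)})\,db=\frac12 .$$

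Let $\theta$ be the largest ratio of $(x^{(a)})^\intercal Ky^{(b)}$ to $m(x^{(a)})+m(y^{(b)})$, and let $t=2/\mu$. The region $a/t\le b\le ta$ contributes at most $\theta t/2$ to the double integral. Bound the integrand by $m(x^{(a)})$ where $b<a/t$, and by $m(y^{(b)})$ where $a<b/t$. These two regions together contribute at most $1/(2t)$.

Hence $\mu\le\theta t+1/t$, so $\theta\ge\mu^2/4$. There are $O(n^2)$ distinct pairs of threshold vectors, and Lemma 2.1 turns the best into a $1$-spectral pair of score at least $\mu^2/16\ge\phi(G)^2/4$.

For statement 2, take $k+1$ disjoint edges of weight one. In $k$ of them the endpoints have masses $1$ and $s^2$, so $\phi_m=1/(1+s^2)$ and $\mu_m=1/s$. In the last, both masses are $2s$, so $\phi_m=1/(4s)$ and $\mu_m=1/(2s)$. Apply Lemma 2.2 with $\xi=1/(20s^2)$.

The first $k$ parts now have $\phi\le2/s^2$ and $\mu\ge0.95/s$. The last has $\phi\ge\varepsilon$ and $\mu\le0.55/s$. Therefore $f_1,\dots,f_k$ vanish on the last part. A $k$-spectral pair cannot split that part, so all of its net flow comes from the others. Its score is at most $2/s^2=50\varepsilon^2$. □

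## 3.2 Semidefinite Algorithm

**Theorem 3.2.** *There are an absolute constant $c>0$ and a randomised polynomial-time algorithm with the following guarantee. Given a digraph with masses $m_u=d_u$ or $m_u=\Delta$, it returns with probability at least $0.99$ a pair of score at least $c\,\psi(\phi_m(G))$.*

We use the following theorem of Alon and Naor [1]. For an absolute constant $\kappa>0$, a polynomial-time algorithm finds, for any real matrix $B$, sign vectors $x,y$ such that $x^\intercal By\ge\kappa\sum B_{uv}\langle a_u,b_v\rangle$ for all vectors $a_u,b_v$ of length at most one.

**Algorithm Description.** Consider the relaxation from [3]:

$$\max\sum_{u,v}K_{uv}\langle a_u,b_v\rangle\quad\text{subject to}\quad\sum_um_u(\|a_u\|^2+\|b_u\|^2)\le1,\quad|\langle a_u,b_v\rangle|\le\min\{\|a_u\|^2,\|b_v\|^2\}.$$

Scaled indicators of an optimal pair show that its value is at least $\phi_m(G)$. The first constraint shows that it is at most $1/2$. The feasible region is bounded and contains a ball around a multiple of the identity Gram matrix. We can therefore compute a feasible solution of value $\sigma\ge\phi_m(G)/2$ in polynomial time.

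For integers $j,k$, let

$$P_j=\{u:2^{-j-1}<\|a_u\|\le2^{-j}\},\qquad Q_k=\{v:2^{-k-1}<\|b_v\|\le2^{-k}\}.$$

For each of the at most $n^2$ nonempty blocks $P_j\times Q_k$, we produce vectors $x$ supported on $P_j$ and $y$ supported on $Q_k$. We describe the case $\ell=k-j\ge0$. In the other case the two sides exchange roles.

* *Grothendieck rounding.* Apply the Alon–Naor algorithm to this block of $K$.
* *Gaussian rounding, for $\ell\ge1$.* Extend each $2^ja_u$ and $2^kb_v$ to a unit vector $\tilde a_u$ or $\tilde b_v$, using a new orthogonal coordinate for each. Define $t>0$ by $e^{-t^2/2}=\sqrt\ell\,4^{-\ell}$. Draw a standard Gaussian vector $g$, and set $x_u=\operatorname{sign}\langle g,\tilde a_u\rangle$ and $y_v=\mathbf 1[\langle g,\tilde b_v\rangle>t]$. Repeat this $O(n^2)$ times.

Apply Lemma 2.1 to every outcome and return the best pair.

**Algorithm Analysis.** We bound the contribution of a block in three ways, suited to small, intermediate and large $\ell$.

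*Proof of Theorem 3.2.* Let $\alpha_j=4^{-j}m(P_j)$ and $\beta_k=4^{-k}m(Q_k)$, so that $\sum_j\alpha_j+\sum_k\beta_k\le4$. Let $\sigma_{jk}$ be the contribution of $P_j\times Q_k$ to $\sigma$. The second constraint of the relaxation gives

$$\sigma_{jk}\le4^{-k}m(P_j)\le4^{-\ell}(\alpha_j+\beta_k).\tag{3.1}$$

Put $M_{jk}=4^{\min\{j,k\}}(\alpha_j+\beta_k)$. Let $\theta$ be the largest of $0$, the values $x^\intercal Ky/(m(x)+m(y))$ from the Grothendieck roundings, and the values $\mathbb E[x^\intercal Ky]/M_{jk}$ from the Gaussian roundings.

Grothendieck rounding has $x^\intercal Ky\ge\kappa2^{j+k}\sigma_{jk}$ and $m(x)+m(y)\le4^k(\alpha_j+\beta_k)$. Thus

$$\sigma_{jk}\le\kappa^{-1}\theta\,2^\ell(\alpha_j+\beta_k).\tag{3.2}$$

For Gaussian rounding we have $\ell\le t^2\le3\ell$. Hence $\mathbb P[y_v=1]\le e^{-t^2/2}/t\le4^{-\ell}$, and $\mathbb E[m(x)+m(y)]\le M_{jk}$.

The expectation of $x_uy_v$ is a function $\Gamma(\rho)$ of $\rho=2^{j+k}\langle a_u,b_v\rangle$, and the second constraint gives $|\rho|\le2^{-\ell}$. The derivative of a bivariate normal quadrant probability with respect to the correlation is the density at its corner [14]. So $\Gamma(0)=0$ and

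$$\Gamma'(\rho)=\frac{e^{-t^2/2}}{\pi}\cdot\frac{\exp\!\big(-t^2\rho^2/(2(1-\rho^2))\big)}{\sqrt{1-\rho^2}}.$$

For $|\rho|\le1/2$, the second factor lies between $1-2\ell\rho^2$ and $1+\rho^2$. Integrating gives $|\pi e^{t^2/2}\Gamma(\rho)-\rho|\le\ell|\rho|^3$. The absolute entries of $K$ in the block sum to at most $4^j\alpha_j$, so

$$\mathbb E[x^\intercal Ky]\ge\frac{\sqrt\ell\,4^{-\ell}}\pi\left(2^{j+k}\sigma_{jk}-\ell\,8^{-\ell}4^j\alpha_j\right).$$

Rearranging,

$$\sigma_{jk}\le\left(\frac{\pi\theta\,2^\ell}{\sqrt\ell}+\ell\,16^{-\ell}\right)(\alpha_j+\beta_k).\tag{3.3}$$

By symmetry, (3.1)–(3.3) hold with $\ell=|j-k|$. For each $\ell$, the sum of $\alpha_j+\beta_k$ over the corresponding blocks is at most $8$. Let $L=\lceil\log_4(24/\sigma)\rceil$. Use (3.2) for $\ell\le2L/3$, (3.3) for $2L/3<\ell\le L$, and (3.1) for $\ell>L$. Since $\ell\,16^{-\ell}\le8^{-\ell}$, summing the geometric series gives

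$$\sigma\le O\!\left(\theta\,2^L/\sqrt L\right)+12\cdot4^{-L}.$$

The last term is at most $\sigma/2$, so $\theta=\Omega(\psi(\sigma))$. As $\psi$ increases on $(0,1/2]$, this is $\Omega(\psi(\phi_m(G)))$.

If a Grothendieck rounding attains $\theta$, Lemma 2.1 finishes the proof. Otherwise take the Gaussian rounding that attains it, and let

$$Z=x^\intercal Ky-\tfrac\theta2\,(m(x)+m(y)).$$

Then $\mathbb EZ\ge\theta M_{jk}/2$, and $Z\le M_{jk}$ always. Hence $Z>0$ with probability at least $\theta/2$. The heaviest edge shows that $\phi_m(G)\ge1/(2n)$, so $\theta=\Omega(n^{-3/2})$. With probability at least $0.99$, some repetition therefore has $Z>0$, and Lemma 2.1 returns a pair of score at least $\theta/8$. □

# Chapter 4. Lower Bound

This chapter proves that Theorem 3.2 is optimal.

**Theorem 4.1.** *There are absolute constants $C,\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, it is NP-hard to distinguish unweighted regular digraphs with $\phi(G)\ge\varepsilon$ from those with $\phi(G)\le C\,\psi(\varepsilon)$.*

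The idea is as follows. A test reads about $1/\varepsilon$ signs and compares them with about $1/\varepsilon$ patterns. In a yes-instance, one pattern usually matches exactly. In a no-instance the signs look random, so the best correlation is about $\sqrt{\varepsilon\log(1/\varepsilon)}$. The difficulty is to keep this true for clusters containing an arbitrarily small fraction of the vertices.

Section 4.1 derives the theorem from a lemma about games. Sections 4.2 and 4.3 prove that lemma, and Section 4.4 draws consequences.

## 4.1 The Reduction

Let $H=\mathbb F_2^r\setminus\{0\}$ and $p=|H|=2^r-1$. A *game* has a player for each $h\in H$, question sets $\Omega_h$ of a common size $\omega$, and a list $\mathcal T$ of tests. A test gives each player a question $q_h\in\Omega_h$ and specifies a sign $s_h\in\{\pm1\}$ for that player. For a uniformly random test, each $q_h$ must be uniform on $\Omega_h$.

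**Lemma 4.2.** *For all fixed $r\ge2$ and $\eta>0$, it is NP-hard to distinguish the following two kinds of games.*

* *Yes: there are functions $x_h:\Omega_h\to\{\pm1\}$ such that, for at least half of the tests, some $c\in\mathbb F_2^r$ satisfies $s_hx_h(q_h)=(-1)^{\langle c,h\rangle}$ for all $h$.*
* *No: for every nonempty $I\subseteq H$ and all functions $g_h:\Omega_h\to[-1,1]$,*

$$\left|\mathbb E\Big[\prod_{h\in I}s_h\prod_{h\in H}g_h(q_h)\Big]\right|\le\eta\sum_{h\in H}\operatorname{Var}(g_h).\tag{4.1}$$

*Proof of Theorem 4.1.* Let $r$ be the largest integer with $2^{-r}\ge24\varepsilon$. Then $p=\Theta(1/\varepsilon)$, and $p\ge7$ if $\varepsilon_0$ is small. Take a game from Lemma 4.2 with $\eta=3^{-p}p^{-3}/2$.

The digraph has two kinds of vertices:

* a *question vertex* $(h,q)$ of mass $1/(p\omega)$, for each $h\in H$ and $q\in\Omega_h$;
* a *pattern vertex* $(T,c)$ of mass $1/|\mathcal T|$, for each entry $T$ of $\mathcal T$ and $c\in\mathbb F_2^r$.

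For each $T,c,h$, join $(h,q_h)$ and $(T,c)$ by an edge of weight $1/(p2^r|\mathcal T|)$. Direct it towards the pattern vertex if $s_h(-1)^{\langle c,h\rangle}=1$, and away from it otherwise. The degree of a question vertex equals its mass. The degree of a pattern vertex is $2^{-r}$ times its mass.

For $x$ supported on question vertices and $y$ on pattern vertices,

$$x^\intercal Ky=2^{-r}\,\mathbb E_T\sum_cy(T,c)Z_c,\qquad Z_c\triangleq\frac1p\sum_h(-1)^{\langle c,h\rangle}s_h\,x(h,q_h).\tag{4.2}$$

**Completeness.** Let $x(h,q)=x_h(q)$, and let $y$ indicate the matching pattern of each test that has one. If these tests form a fraction $a\ge1/2$, then $x^\intercal Ky=2^{-r}a$ and $m(x)+m(y)=1+a$. Lemma 2.1 gives $\phi_m(G)\ge2^{-r}/12\ge2\varepsilon$.

**Soundness.** Let $x$ and $y$ be $\{0,1\}$-valued, and put $\tau=\sqrt{6\ln p/p}$. By (4.2),

$$|x^\intercal Ky|\le2^{-r}\Big(\tau\,m(y)+\mathbb E_T\sum_c(|Z_c|-\tau)_+\Big).\tag{4.3}$$

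For $W\subseteq H$, define a function of the signs by

$$\Phi_W(s)=\sum_c\Big(\Big|\frac1p\sum_{h\in W}(-1)^{\langle c,h\rangle}s_h\Big|-\tau\Big)_+=\sum_{I\subseteq W}\widehat\Phi_W(I)\prod_{h\in I}s_h .$$

Its values lie in $[0,2p]$, so $|\widehat\Phi_W(I)|\le2p$. Writing $z_h=x(h,q_h)$, the expectation in (4.3) equals

$$\sum_{I\subseteq W\subseteq H}\widehat\Phi_W(I)\;\mathbb E\Big[\prod_{h\in I}s_h\prod_{h\in W}z_h\prod_{h\notin W}(1-z_h)\Big].$$

We have $\sum_h\operatorname{Var}(z_h)\le\sum_h\mathbb Ez_h=p\,m(x)$. By (4.1), the terms with $I\ne\emptyset$ contribute at most $3^p\cdot2p\cdot\eta p\,m(x)=m(x)/p$.

For the terms with $I=\emptyset$, Hoeffding's inequality gives

$$\widehat\Phi_W(\emptyset)\le2p\cdot2e^{-\tau^2p/2}=4/p^2.$$

Moreover $\Phi_\emptyset=0$, and the probability that some $z_h$ is nonzero is at most $p\,m(x)$. These terms therefore contribute at most $4m(x)/p$. Since $5/p\le\tau$, we obtain

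$$|x^\intercal Ky|\le2^{-r}\tau\,(m(x)+m(y)).\tag{4.4}$$

Now let $X,Y$ be any disjoint sets. Let $x,x'$ indicate the question vertices of $X,Y$, and let $y',y$ indicate their pattern vertices, respectively. Then $\mathrm{NF}(X,Y)=x^\intercal Ky-x'^\intercal Ky'$. Applying (4.4) twice gives $\phi_m(G)\le2^{-r}\tau=O(\psi(\varepsilon))$.

Finally, multiply all weights and masses by $p2^r\omega|\mathcal T|$. They become polynomially bounded integers, and there are at most two distinct masses. Lemma 2.2 with $\xi=\varepsilon^{3/2}$ completes the reduction. □

## 4.2 Label Cover with Vertex Weights

A Label Cover instance is a biregular bipartite multigraph with sides $L,R$, alphabets $\Sigma_L,\Sigma_R$, and a map $\pi_e:\Sigma_L\to\Sigma_R$ for each edge $e=(u,v)$. A labelling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$.

The PCP theorem and parallel repetition [2, 15] give the following. For every fixed $\delta_0>0$, with alphabets of constant size, it is NP-hard to distinguish satisfiable instances from those in which no labelling satisfies more than a $\delta_0$ fraction of the edges.

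We need soundness to survive when a labelling concentrates on a few vertices. Below, $\|\cdot\|_2$ is taken with respect to the underlying probability measure.

**Lemma 4.3.** *For every fixed $\delta\in(0,1)$, with alphabets of constant size, it is NP-hard to distinguish satisfiable instances from instances with the following property. For all nonnegative numbers $P_u(a)$ and $Q_v(b)$, with totals $P(u)=\sum_aP_u(a)$ and $Q(v)=\sum_bQ_v(b)$,*

$$\mathbb E_{e=(u,v)}\sum_{a\in\Sigma_L}P_u(a)\,Q_v(\pi_e(a))\le\delta\,\|P\|_2\|Q\|_2.\tag{4.5}$$

*Proof.* Start with $\delta_0=\delta^4/81$, and let $k=\lceil9/\delta^2\rceil$. Replace $L$ by $L^k$ and $\Sigma_L$ by $\Sigma_L^k$. For each tuple $(u_1,\dots,u_k)$, index $i$ and old edge $e=(u_i,v)$, join the tuple to $v$. The new edge applies $\pi_e$ to the $i$th label.

The new instance is biregular, and is satisfiable if the old one is. Fixing $i$ and the other $k-1$ vertices shows that soundness $\delta_0$ is also preserved.

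Consider a no-instance and normalise $\|P\|_2=\|Q\|_2=1$. Choose labels independently, with probabilities proportional to $P_u(\cdot)$ and $Q_v(\cdot)$. The left side of (4.5) is the expectation, over this labelling, of

$$\mathbb E_e\big[P(u)Q(v)\mathbf 1[e\text{ is satisfied}]\big].$$

Split $Q=Q'+Q''$, where $Q'=Q\,\mathbf 1[Q\le3/\delta]$. By Cauchy–Schwarz, $Q'$ contributes at most $(3/\delta)\sqrt{\delta_0}=\delta/3$.

The average of $Q''$ over the edges at a random tuple is a mean of $k$ independent variables. Each has expectation $\mathbb EQ''\le\delta/3$ and second moment at most one. This average therefore has $2$-norm at most $\delta/3+k^{-1/2}\le2\delta/3$. By Cauchy–Schwarz again, $Q''$ contributes at most $2\delta/3$. □

## 4.3 Analysis of the Game

For $f:\mathbb F_2^\Sigma\to\mathbb R$, let $\operatorname{Inf}_a(f)=\sum_{S\ni a}\widehat f(S)^2$. Let $N_\gamma$ be the noise operator that resamples each bit independently with probability $\gamma$. It multiplies $\widehat f(S)$ by $(1-\gamma)^{|S|}$, so

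$$\sum_a\operatorname{Inf}_a(N_\gamma f)\le\operatorname{Var}(f)/\gamma.\tag{4.6}$$

*Proof of Lemma 4.2.* Let $\gamma=1/(2p^2)$. Take an instance from Lemma 4.3, with $\delta$ so small that $p^2\gamma^{-3/2}\sqrt\delta\le\eta$.

**Construction.** For each $j\in H$, define *round $j$* as follows.

1. Choose a uniform edge $e=(u,v)$ and a uniform $\alpha\in\mathbb F_2^{\Sigma_R}$.
2. Independently for each $a\in\Sigma_L$, choose $c_a\in\mathbb F_2^r$ uniformly subject to $\langle c_a,j\rangle=\alpha_{\pi_e(a)}$. For $h\ne j$, let $\beta_h=(\langle c_a,h\rangle)_{a\in\Sigma_L}$.
3. Resample each bit of $\alpha$ and of every $\beta_h$ independently with probability $\gamma$, obtaining $\tilde\alpha$ and $\tilde\beta_h$.
4. Choose a uniform bit $\zeta$ and set $s_j=(-1)^\zeta$. Ask player $j$ the question $(v,\tilde\alpha+\zeta\mathbf 1)$, and each player $h\ne j$ the question $(u,\tilde\beta_h)$.

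Distinct elements $h,j\in H$ are linearly independent. Consequently, given $e$,

$$\text{each single string }\beta_h\text{ is uniform and independent of }\alpha.\tag{4.7}$$

A test consists of all $p$ rounds, run independently, and $q_h$ is the tuple of questions asked of player $h$. Each $q_h$ is uniform, and the question sets have equal size. Listing all outcomes, with repetitions for their probabilities, takes polynomial time.

**Completeness.** Fix a labelling that satisfies every edge. In each round, a player reads the bit of its string at the label of its vertex. It answers $-1$ raised to the sum of these $p$ bits.

With probability at least $1-p^2\gamma=1/2$, none of the bits read was resampled. In that event the yes-condition holds, with $c$ the sum over all rounds of the vector $c_a$ at the label $a$ of $u$. The sign $s_h$ cancels the bit $\zeta$ of round $h$.

**Soundness of one round.** Let $g_h$ be $[-1,1]$-valued functions of the questions in round $j$ alone, and let $\nu=\sum_h\operatorname{Var}(g_h)$. We claim that

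$$\Big|\mathbb E\Big[s_j\prod_hg_h\Big]\Big|\le\eta\nu.\tag{4.8}$$

Let $f_v$ be the result of applying $N_\gamma$ to $\alpha\mapsto\frac12(g_j(v,\alpha)-g_j(v,\alpha+\mathbf 1))$. For $h\ne j$, let $f_{h,u}=N_\gamma g_h(u,\cdot)$. These functions take values in $[-1,1]$, and $f_v$ has mean zero. Given $e$, the expectation in (4.8) equals

$$A_e=\mathbb E\Big[f_v(\alpha)\prod_{h\ne j}f_{h,u}(\beta_h)\Big].$$

Let $\alpha'$ be an independent uniform string. Replace the argument of $f_v$ by $\alpha'$ one coordinate at a time, leaving the strings $\beta_h$ unchanged. At the end the expectation is zero. Let $\partial_b$ be the value of $f_v$ before the step for $b\in\Sigma_R$, minus its value after that step. Then

$$A_e=\sum_b\mathbb E\Big[\partial_b\prod_{h\ne j}f_{h,u}(\beta_h)\Big],\qquad\|\partial_b\|_2^2=2\operatorname{Inf}_b(f_v).$$

Fix $b$. Write $f_{h,u}(\beta_h)=\bar f_h+\tilde f_h$, where $\bar f_h$ is the average of $f_{h,u}$ over the coordinates in $\pi_e^{-1}(b)$. Then $|\bar f_h|\le1$ and

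$$\|\tilde f_h\|_2^2\le J_{h,b}\triangleq\sum_{a\in\pi_e^{-1}(b)}\operatorname{Inf}_a(f_{h,u}).$$

Order the players other than $j$ and expand the product. Group the terms having at least two factors $\tilde f$ by the first two such factors. This gives

$$\prod_hf_{h,u}(\beta_h)=\prod_h\bar f_h+\sum_h\tilde f_h\prod_{h'\ne h}\bar f_{h'}+\mathrm{Rem},\qquad|\mathrm{Rem}|\le\sum_{h<h'}|\tilde f_h\tilde f_{h'}|.$$

Condition on the coordinates of $\alpha,\alpha'$ other than $b$, and on all $c_a$ with $\pi_e(a)\ne b$. Every $\bar f_h$ is now constant. The variable $\partial_b$ has mean zero, and by (4.7) it is independent of each single $\tilde f_h$. Hence only $\mathrm{Rem}$ contributes.

Without the conditioning, $\partial_b$ and $\tilde f_h$ are also independent by (4.7). Therefore

$$\mathbb E|\partial_b\tilde f_h\tilde f_{h'}|\le\|\partial_b\tilde f_h\|_2\|\tilde f_{h'}\|_2\le\sqrt{2\operatorname{Inf}_b(f_v)\,J_{h,b}\,J_{h',b}} .$$

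Summing over $b$, averaging over $e$ and applying Cauchy–Schwarz, we get

$$\mathbb E_e|A_e|\le\sqrt2\sum_{h<h'}\Big(\mathbb E_e\sum_b\operatorname{Inf}_b(f_v)J_{h,b}\Big)^{1/2}\Big(\mathbb E_e\sum_bJ_{h',b}\Big)^{1/2}.\tag{4.9}$$

By (4.6) and the law of total variance, the second bracket is at most $\nu/\gamma$.

The first bracket is the left side of (4.5), with $P_u(a)=\operatorname{Inf}_a(f_{h,u})$ and $Q_v(b)=\operatorname{Inf}_b(f_v)$. The difference in the definition of $f_v$ only deletes Fourier coefficients. So (4.6) gives

$$P(u)\le\operatorname{Var}(g_h(u,\cdot))/\gamma,\qquad Q(v)\le\operatorname{Var}(g_j(v,\cdot))/\gamma .$$

These variances are at most one and have averages at most $\nu$. Hence $\|P\|_2^2$ and $\|Q\|_2^2$ are at most $\nu/\gamma^2$, and the first bracket is at most $\delta\nu/\gamma^2$. The right side of (4.9) is thus at most $p^2\gamma^{-3/2}\sqrt\delta\,\nu$, which proves (4.8).

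**Soundness of the game.** Given a nonempty $I$, choose $j\in I$ and condition on every round except round $j$. This fixes all signs other than $s_j$, and makes each $g_h$ a function of its question in round $j$. Apply (4.8) and average. The expected conditional variance of $g_h$ is at most its variance, so (4.1) follows. □

## 4.4 Further Discussion

**Cyclic flow.** Following [9], let $\mathrm{CF}(S,T,R)=\mathrm{NF}(S,T)+\mathrm{NF}(T,R)+\mathrm{NF}(R,S)$. Maximise $\mathrm{CF}(S,T,R)/m(S\cup T\cup R)$ over disjoint sets that need not cover the graph, allowing one to be empty. Taking $R=\emptyset$ shows that the optimum is at least $\phi_m(G)$. Bounding the three terms separately shows that it is at most $2\phi_m(G)$. So Theorems 3.2 and 4.1 hold for this objective too, with other constants.

**Other matrices.** No change of matrix can give a better Cheeger-type inequality than $\psi$. Suppose that $\Lambda(G)$ is computable in polynomial time, and that $f(\Lambda(G))\le\phi(G)\le\Lambda(G)$ for all $G$ and some increasing $f$. If $f(\varepsilon)>C\psi(\varepsilon)$ for a rational $\varepsilon\le\varepsilon_0$, then testing whether $\Lambda(G)\ge\varepsilon$ solves the problem of Theorem 4.1. Hence P = NP.

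**Bipartite QP-Ratio.** By Lemma 2.1, the bipartite Normalized QP-Ratio instance with off-diagonal block $K$ has optimum between $2\phi(G)$ and $8\phi(G)$. Theorem 4.1 therefore applies to this problem of [3], with other constants. The hard digraphs are regular, so the same gap holds for bipartite QP-Ratio.

# Chapter 5. Concluding Remarks

For small optimum $\varepsilon$, the Hermitian embedding guarantees a normalised net flow of order $\varepsilon^2$. Unless NP = RP, the best guarantee in randomised polynomial time has order $\varepsilon^{3/2}\sqrt{\log(1/\varepsilon)}$.

These are worst-case statements, and they are compatible with good performance on trade data or under an eigengap assumption. The lower bound treats $\varepsilon$ as fixed, and its digraphs have degree growing with $n$. We have not determined the leading constant, or the threshold for digraphs of bounded degree.

# Appendix A. Omitted Proofs of Chapter 2

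## A.1 Proof of Lemma 2.1

For any sets $S,T$, skew-symmetry gives

$$\mathbf 1_S^\intercal K\mathbf 1_T=\mathrm{NF}(S\setminus T,\,T)+\mathrm{NF}(S\cap T,\,T\setminus S).$$

Both pairs are disjoint, and each has mass at most $m(S)+m(T)$. Let $S$ range over the positive and negative supports of $x$, and $T$ over those of $y$. This writes $x^\intercal Ky$ as a signed sum of eight net flows, whose pairs have total mass at most $4(m(x)+m(y))$. The best of these pairs has the required score. □

## A.2 Proof of Lemma 2.2

The quantities $\phi_m$ and $\mu_m$ make sense for any skew-symmetric matrix with positive masses. They are unchanged by taking disjoint copies, and by scaling weights and masses together.

They are also unchanged by *splitting*. This replaces each $u$ by $n_u$ twins of mass $m_u/n_u$, and spreads each edge $(u,v)$ evenly over the $n_un_v$ pairs of twins. Splitting conjugates the normalised matrix by an isometry, so it preserves $\mu_m$. Lifting a pair preserves its score. Conversely, given a pair in the split graph, let an independent uniformly chosen twin represent each $u$. This gives a random pair in the original graph with the same expected net flow and expected mass. So splitting preserves $\phi_m$.

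Finally, if all masses equal $m$, adding a skew-symmetric matrix of norm $\xi'm$ changes each quantity by at most $\xi'$.

**Equal degrees.** Split each $u$ into $m_u$ twins. They have mass one and degree $d_u/m_u\le1$. Fix a prime $N\equiv3\pmod4$ with $N\ge16/\xi^2$, and take $N$ disjoint copies indexed by $\mathbb F_N$.

On the $N$ copies of each twin of $u$, place the Paley tournament, in which $z\to z'$ when $z'-z$ is a nonzero square. Give its edges weight $(1-d_u/m_u)/(N-1)$, omitting them if this is zero. All degrees are now one. The skew-symmetric matrix $S$ of the tournament satisfies $SS^\intercal=NI-J$, where $J$ is the all-ones matrix. The added matrix therefore has norm at most $\sqrt N/(N-1)\le\xi/2$.

**Unit weights.** Let $\Lambda$ be the least common multiple of the original masses, and scale by $W=\Lambda^2(N-1)$. The weights are now integers, and all degrees and masses equal $W$. Call the resulting matrix $K_1$.

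Let $M$ be the least prime that is at least $\max\{W,4/\xi^2\}$, and replace each vertex by a copy of $\mathbb F_M^2$. For $a\in\mathbb F_M$, define

$$B_a(z,z')=\mathbf 1[z_2+z_2'-z_1z_1'=a].$$

The matrices $B_a$ have disjoint supports, and all their row and column sums equal $M$. Two distinct rows have one common entry if their first coordinates differ, and none otherwise. Hence $B_aB_a^\intercal\preceq MI+J$, and so $\|B_a-J/M\|\le\sqrt M$.

Replace each edge of weight $w$ by the bipartite graph $B_1+\dots+B_w$, oriented like that edge. The result $G'$ is unweighted and $WM$-regular. Its matrix differs from $K_1\otimes J/M$ by a block matrix whose block norms sum to at most $W\sqrt M$ in every row and column. The difference thus has norm at most $W\sqrt M\le(\xi/2)\,WM$.

The matrix $K_1\otimes J/M$ with masses $WM$ is a scaled splitting of $K_1$. The two steps together therefore change $\phi_m$ and $\mu_m$ by at most $\xi$. Every step has polynomial size and acts separately on the parts of a disjoint union. □
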